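\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\co}{co}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{Ambiguous Persuasion with Sets of Priors:\\ An Explicit Concavification and Its Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note determines the value of ambiguous persuasion with finitely many states, maxmin players and full Bayesian updating, when each player holds a closed convex set of priors and the receiver's priors have full support. The result extends the concavification theorem of \citet{cheng2021}, which assumes a single common prior, and removes its inner optimization over sets of posteriors. The receiver's incentives reduce to a payoff threshold that does not depend on the priors. If his set of priors has dimension $d$, the concavification needs only $d+2$ states and $d+2$ actions at a time, and both bounds are sharp. In finite games with rational data and finitely generated sets of priors, the value can be approximated in polynomial time for each fixed $d$. When $d$ is unrestricted, it is NP-hard to tell a value near zero from a value near one.
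\end{abstract}

\section{Introduction}

In the model of \citet*{bll2019} (BLL), a sender commits to a set of information structures. Both players have maxmin preferences \citep{gs1989}, and the receiver acts after updating each probability in his set by Bayes' rule \citep{pires2002}. \citet{cheng2021} shows that the sender's value is a concave closure, as in \citet{kg2011}. That theorem has two limitations. It requires a single common prior, so the players face no ambiguity except what the sender creates. It is also implicit: evaluating the function to be concavified at one belief calls for a search over all closed convex sets containing that belief.

This note removes both limitations. We keep the finite state space, mixed actions and sender-preferred tie-breaking of \citet{cheng2021}. Each player may have any closed convex set of priors, provided the receiver's priors have full support. The \emph{threshold} of a mixed action is the lowest payoff it gives the receiver at a belief where it is a best reply. Theorem \ref{main} shows that the sender faces just one incentive requirement: the action must reach its threshold under every updated prior. The threshold depends only on the receiver's utility function. If his set of priors has dimension $d$, the resulting concavification pools at most $d+2$ states and mixes at most $d+2$ actions at a time. Lowering either number by one can destroy almost all of the value.

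The result is new even with a single common prior. In that case it is enough to concavify over the edges of the simplex, and with finitely many actions the value solves an explicit concave program of polynomial size (Corollary \ref{common}). For finite games with rational data and finitely generated sets of priors, Theorem \ref{complexity} gives an algorithm whose running time has exponent $O(d+1)$. It also shows that the problem is NP-hard to approximate when $d$ is unrestricted, and that the order of the exponent is optimal under the Exponential Time Hypothesis.

Our construction builds on the synonyms of BLL, which are distinct messages inducing the same posteriors, and on the permutations of labels by which \citet{cheng2021} generates them. The new difficulty is that a message moves all of the receiver's priors at once. Adding a desired posterior to his set may therefore add a worse one, which changes his action. We avoid this by assembling the desired posterior from messages that are each sent in at most two states. After such a message the updated priors form an interval, and the sender can place its worse endpoint exactly. Splitting a belief along a hyperplane into two-state beliefs is the idea behind the pairwise signals of \citet*{kcw2023}, who study a Bayesian receiver with a one-dimensional action and single-peaked utility. The saddle-point description of maxmin choices is standard and is central in \citet{cheng2025a}. Independent sets, which appear in our lower bounds, were used by \citet{dx2017} to prove hardness of public persuasion with many receivers.

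Other work on ambiguous communication has largely concerned a receiver who follows an ex-ante optimal strategy \citep{cheng2025a,ckmr2026}. For that receiver, \citet{cheng2025b} allows a set of priors and finds no gain from ambiguous communication with two states and two actions. \citet*{hkl2021} allow a set of priors but study unambiguous communication. Here both the prior and the communication may be ambiguous, and the receiver chooses after updating, as in BLL.

Section \ref{result} gives the model and the statements. Section \ref{construction} contains the construction and the proofs.

\section{The Main Result}\label{result}

\subsection{Setup}

The state space $\Omega$ is finite and the action space $A$ is compact and metric. The sender (she) and the receiver (he) have continuous payoffs $u_S,u_R:A\times\Omega\to\R$. The set $\Delta(A)$ of mixed actions carries the weak topology. For $f\in\Delta(A)$, $x\in\R^\Omega$ and $i\in\{S,R\}$, write
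\[
u_i(f,\omega)=\int u_i(a,\omega)\,df(a),\qquad u_i(f,x)=\sum_{\omega}x(\omega)u_i(f,\omega).
\]
Products and quotients of vectors are coordinatewise, and $x\cdot y$ is the inner product. The unit vectors are $\delta_\omega$, and $\one$ is their sum.

The receiver's priors form a nonempty closed convex set $C\subseteq\Delta(\Omega)$, every element of which has full support. Let $d$ be the dimension of the affine hull of $C$. The sender's priors form a nonempty closed convex set $D\subseteq\Delta(\Omega)$. The model of \citet{cheng2021} is the case $C=D=\{p_0\}$, where $d=0$.

A \emph{probabilistic device} on a finite message set $M$ is a family $\pi=(\pi_m)_{m\in M}$ of vectors in $\R^\Omega_+$ that sum to $\one$. Here $\pi_m(\omega)$ is the probability of message $m$ in state $\omega$. An \emph{ambiguous device} is a nonempty closed convex set $\Pi$ of probabilistic devices with common support. After deleting unused messages, common support means that $\pi_m\neq0$ for all $m\in M$ and $\pi\in\Pi$.

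For a set $L$ of nonzero likelihood vectors in $\R_+^\Omega$, let
\[
P(L)=\overline{\co}\left\{\frac{r\ell}{r\cdot\ell}: r\in C,\ \ell\in L\right\}.
\]
Under full Bayesian updating, the receiver's posteriors after message $m$ are $P_m=P(\{\pi_m:\pi\in\Pi\})$. Say that $f$ is \emph{optimal at} $P$ if it maximizes $\min_{q\in P}u_R(f,q)$ over $\Delta(A)$. An \emph{optimal response} to $\Pi$ is a family $(f_m)_{m\in M}$ with each $f_m$ optimal at $P_m$. The value of ambiguous persuasion is
\[
V=\sup\ \min_{p\in D,\ \pi\in\Pi}\ \sum_{m\in M}u_S(f_m,p\pi_m),
\]
where the supremum runs over finite message sets, ambiguous devices and optimal responses.\footnote{\citet{cheng2021} breaks the receiver's ties separately for each $\pi\in\Pi$. This gives the same value, because our upper bound applies to each $\pi$ and each optimal response, while our construction uses a single response. The supremum need not be attained, even with a single common prior; see Section \ref{devices}.}

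\subsection{The Concavification}

Let $U(q)=\max_{a\in A}u_R(a,q)$. The \emph{threshold} of $f\in\Delta(A)$ is
\[
c(f)=\min\{U(q): q\in\Delta(\Omega),\ u_R(f,q)=U(q)\},
\]
with $c(f)=\infty$ if $f$ is never a best reply. It involves neither $C$ nor $D$. The equality $u_R(f,q)=U(q)$ says that every action in $\supp f$ is a best reply to $q$. Hence
\begin{equation}\label{mono}
\supp g\subseteq\supp f\quad\Longrightarrow\quad c(g)\le c(f).
\end{equation}
When $A$ is finite, write $c_B$ for the common threshold of the mixed actions with support $B$. It is the value of a linear program in $q$.

\begin{definition}
A pair $(f,\ell)\in\Delta(A)\times\R^\Omega_+$ is \textbf{acceptable} if $c(f)<\infty$ and
\begin{equation}\label{accept}
u_R(f,r\ell)\ge c(f)\,(r\cdot\ell)\qquad\text{for all } r\in C.
\end{equation}
It is \textbf{small} if $|\supp f|\le d+2$ and $|\supp\ell|\le d+2$. A \textbf{plan} is a finite list of acceptable pairs $(f_j,\ell_j)$ with $\sum_j\ell_j=\one$. Its \textbf{payoff} is $\min_{p\in D}\sum_j u_S(f_j,p\ell_j)$.
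\end{definition}

For $p\in D$ and $\ell\in\R^\Omega_+$, define
\begin{align*}
v_p(\ell)&=\max\{u_S(f,p\ell):(f,\ell)\text{ is acceptable}\},\\
\hat v_p(\ell)&=\sup\Big\{\sum_{j=1}^n v_p(\ell_j): n\ge1,\ \ell_j\in\R^\Omega_+,\ \sum_{j=1}^n\ell_j=\ell\Big\}.
\end{align*}
The maximum exists by Lemma \ref{compact}. Since $v_p$ is positively homogeneous, $\hat v_p$ is the smallest concave function above it.

\begin{theorem}\label{main}
In the model above, the following hold.
\begin{enumerate}[(i)]
\item The value of ambiguous persuasion is
\[
V=\min_{p\in D}\hat v_p(\one),
\]
and it equals the maximum payoff of a plan.
\item This maximum is attained by a plan all of whose pairs are small.
\item Both bounds in (ii) are sharp. For every $d\ge0$ and $\eps\in(0,1/2)$, there is a finite game with $C=D$ of dimension $d$, sender payoffs in $\{0,1\}$ and $V\ge1-\eps$, in which every plan with payoff above $\eps$ contains a pair with $|\supp f|\ge d+2$ and $|\supp\ell|\ge d+2$.
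\end{enumerate}
\end{theorem}

To compare with \citet{cheng2021}, suppose that $C=D=\{p_0\}$. The function concavified there is
\[
v(p)=\max\{u_S(f,p): f\text{ is optimal at some closed convex }P\subseteq\Delta(\Omega)\text{ with }p\in P\}.
\]
If $A$ is finite, both this maximization and the concavification can be made explicit. Take actions $a,b$ with $c_{\{a,b\}}<\infty$ and states $\omega,\omega'$, allowing $a=b$ and $\omega=\omega'$. For $f\in\Delta(\{a,b\})$, put $e_f=u_R(f,\cdot)-c_{\{a,b\}}\one$. Define a set $I\subseteq\Delta(\{a,b\})$ and an affine map $x:I\to\R^\Omega_+$ by
\begin{align*}
I&=\{f:e_f(\omega)\ge0\}, & x(f)&=\delta_\omega &&\text{if }\omega=\omega',\\
I&=\{f:e_f(\omega)\ge0\ge e_f(\omega')\}, & x(f)&=-e_f(\omega')\delta_\omega+e_f(\omega)\delta_{\omega'} &&\text{if }\omega\ne\omega'.
\end{align*}
Call $j=(a,b,\omega,\omega')$ a \emph{block} if $I$ is nonempty. Then $I$ is a segment, with possibly equal endpoints $f_j^0$ and $f_j^1$. For $t\in\{0,1\}$ set $x_j^t=x(f_j^t)$ and $s_j^t=u_S(f_j^t,x_j^t)$, and let
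\[
\kappa_j=u_S(f_j^0,x_j^1)+u_S(f_j^1,x_j^0)-s_j^0-s_j^1.
\]
There are at most $|A|^2|\Omega|^2$ blocks.

\begin{corollary}\label{common}
Suppose that $C=D=\{p_0\}$.
\begin{enumerate}[(i)]
\item We have $v(p)=\max\{u_S(f,p):u_R(f,p)\ge c(f)\}$. The value $V$ is the maximum of $\mathbb E_\tau[v(p)]$ over finitely supported distributions $\tau$ with mean $p_0$ whose posteriors each have at most two states in their support. For some optimal $\tau$, each of these values $v(p)$ is attained by mixing at most two actions.
\item If $A$ is finite, then, with the convention $0/0=0$, $V$ is the value of the concave program
\begin{align*}
\max_{\alpha,\beta\ge0}\quad&\sum_j\left(\alpha_js_j^0+\beta_js_j^1+\max\{\kappa_j,0\}\,\frac{\alpha_j\beta_j}{\alpha_j+\beta_j}\right)\\
\text{s.t.}\quad&\sum_j\left(\alpha_jx_j^0+\beta_jx_j^1\right)=p_0.
\end{align*}
\end{enumerate}
\end{corollary}

\subsection{The Complexity}

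For the next result, $A$ is finite, payoffs are rational, and $C$ and $D$ are given as convex hulls of finite lists of rational priors. Let $N$ be the length of this input in bits.

\begin{theorem}\label{complexity}
For such games, the following hold.
\begin{enumerate}[(i)]
\item For rational $\eps\in(0,1/2)$, the value $V$ can be computed within $\eps$ in time $N^{O(d+1)}$ times a polynomial in the bit length of $\eps$. In particular, the time is polynomial for each fixed $d$.
\item For each fixed rational $\eps\in(0,1/2)$, it is NP-hard to distinguish $V\ge1-\eps$ from $V\le\eps$ when $d$ is unrestricted. This holds even if $C=D$ and $u_S$ is state independent with values in $\{0,1\}$. Under the Exponential Time Hypothesis, no algorithm makes this distinction in time $F(d)N^{o(d)}$ for any computable $F$.
\end{enumerate}
\end{theorem}

\section{The Construction}\label{construction}

\subsection{The Receiver's Incentives}

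We first show that acceptability is necessary.

\begin{lemma}\label{saddle}
Let $P\subseteq\Delta(\Omega)$ be nonempty, closed and convex. Then $f$ is optimal at $P$ if and only if some $q\in P$ satisfies $U(q)\le\min_{q'\in P}u_R(f,q')$. In that case $u_R(f,\cdot)\ge c(f)$ on $P$.

Consequently, if $(f_m)$ is an optimal response to $\Pi$, then $(f_m,\pi_m)_{m\in M}$ is a plan for every $\pi\in\Pi$.
\end{lemma}

\begin{proof}
By the minimax theorem \citep{sion1958}, $\max_f\min_{q\in P}u_R(f,q)=\min_{q\in P}U(q)$. This gives the equivalence. For $f$ and $q$ as in the statement,
\[
U(q)\le\min_{q'\in P}u_R(f,q')\le u_R(f,q)\le U(q).
\]
So $f$ is a best reply to $q$, and $c(f)\le U(q)=\min_{q'\in P}u_R(f,q')$. The last claim follows because $P_m$ contains $r\pi_m/(r\cdot\pi_m)$ for every $r\in C$.
\end{proof}

The converse rests on the next lemma, which explains why the threshold is the same for every set of priors.

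\begin{lemma}\label{witness}
Suppose that $c(f)<\infty$. There are finitely many nonzero vectors $h_1,\dots,h_J\in\R_+^\Omega$, called \textbf{witnesses} for $f$, with the following properties.
\begin{enumerate}[(i)]
\item Each pair $(f,h_i)$ is acceptable.
\item Let $L$ be a set of nonzero vectors such that $(f,\ell)$ is acceptable for all $\ell\in L$. If $L$ contains a positive multiple of each $h_i$, then $f$ is optimal at $P(L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q$ attain the minimum defining $c(f)$, and put $e=u_R(f,\cdot)-c(f)\one$. Then $q$ lies in the polytope $Q=\{x\in\Delta(\Omega):e\cdot x=0\}$. Let $q_1,\dots,q_J$ be its vertices. Each is either some $\delta_\omega$ with $e(\omega)=0$, or the unique point of $Q$ supported on two states $\omega,\omega'$ with $e(\omega)>0>e(\omega')$.

In the first case take $h_i=\delta_\omega$. Then $(f,h_i)$ is acceptable and every prior updates to $q_i$. In the second case let
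\[
\rho=\min_{r\in C}\frac{r(\omega)}{r(\omega')},\qquad h_i=-e(\omega')\delta_\omega+\rho\,e(\omega)\delta_{\omega'}.
\]
The minimum exists and is positive because $C$ is compact and its elements have full support. For every $r\in C$,
\[
e\cdot(rh_i)=e(\omega)\,|e(\omega')|\,\big(r(\omega)-\rho\,r(\omega')\big)\ge0,
\]
so $(f,h_i)$ is acceptable. Equality holds at a prior attaining $\rho$. The update of that prior lies in $Q$ and is supported on $\{\omega,\omega'\}$, so it is $q_i$.

Now let $L$ be as in (ii). The convex set $P(L)$ contains every $q_i$, and hence $q$. By acceptability, $u_R(f,\cdot)\ge c(f)=U(q)$ on $P(L)$. Lemma \ref{saddle} shows that $f$ is optimal at $P(L)$.
\end{proof}

\subsection{From Plans to Ambiguous Devices}\label{devices}

The witnesses must be possible readings of each message, but they need to be used only rarely. We therefore place them among many synonyms.

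\begin{proposition}\label{implement}
Fix a plan $(f_j,\ell_j)_{j=1}^n$, a prior $\bar r\in C$ and $\eps\in(0,1)$. There are an ambiguous device $\Pi$ and an optimal response such that:
\begin{enumerate}[(i)]
\item in each state $\omega$, all $\pi\in\Pi$ induce the same distribution of actions, and it has the form $(1-\eps)\sum_j\ell_j(\omega)f_j+\eps g_\omega$ with $g_\omega\in\Delta(A)$;
\item in each state, the message distributions of any two members of $\Pi$ are within $\eps$ in total variation;
\item for each message $m$, the probability $\bar r\cdot\pi_m$ is the same for all $\pi\in\Pi$.
\end{enumerate}
\end{proposition}

\begin{proof}
Discard the pairs with $\ell_j=0$. For each $j$ choose witnesses $h_{j1},\dots,h_{jJ_j}$ for $f_j$, rescaled so that $\bar r\cdot h_{ji}=(1-\eps)\,\bar r\cdot\ell_j$. Put $H=\sum_{j,i}h_{ji}$ and $J=\max_jJ_j$. Take a positive integer $T$ with $(H(\omega)+J)/T<\eps$ for all $\omega$.

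For each $j$, form the list
\[
\underbrace{\frac{(1-\eps)\ell_j}{T},\ \dots,\ \frac{(1-\eps)\ell_j}{T}}_{T\text{ copies}},\quad\frac{h_{j1}}{T},\ \dots,\ \frac{h_{jJ_j}}{T},
\]
and create a group $M_j$ of $T+J_j$ messages. Add one further message with likelihood vector $\ell_0=\eps\one-H/T$, which is strictly positive. An \emph{assignment} matches the entries of list $j$ bijectively to the messages in $M_j$, for every $j$. All the vectors are nonzero and together with $\ell_0$ they sum to $\one$. So the assignments are probabilistic devices with common support. Let $\Pi$ be their convex hull.

For $m\in M_j$, the set $\{\pi_m:\pi\in\Pi\}$ is the convex hull of list $j$. Condition \eqref{accept} is linear in $\ell$, so every element of this set is acceptable with $f_j$. By Lemma \ref{witness}, $f_j$ is optimal at $P_m$. Let the receiver play $f_j$ on $M_j$, and any optimal $f_0$ after the further message.

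Under every $\pi\in\Pi$, the likelihood vectors in group $M_j$ sum to $(1-\eps)\ell_j+\sum_ih_{ji}/T$. This proves (i). All entries of list $j$ have the same inner product with $\bar r$, which proves (iii).

For (ii), by convexity it suffices to compare two assignments $\pi$ and $\pi'$. They differ only at messages to which at least one of them assigns a witness. In state $\omega$, the messages to which $\pi$ assigns a witness have total $\pi$-probability $H(\omega)/T$. The other messages to which $\pi'$ assigns a witness have total $\pi$-probability at most $\sum_jJ_j\ell_j(\omega)/T\le J/T$. Hence $\sum_m\max\{\pi_m(\omega)-\pi'_m(\omega),0\}<\eps$.
\end{proof}

Only part (i) is needed for Theorem \ref{main}. Part (ii) shows in addition that the sender can approach $V$ with devices of arbitrarily small diameter, at the price of many messages. Part (iii) matters when $C=\{\bar r\}$. No message then makes one member of $\Pi$ more likely than another, so the same devices work against a receiver who updates by maximum likelihood. \citet{cheng2022} uses this equal-likelihood idea in an example.

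The error $\eps$ cannot be removed. Take two equally likely states and actions $a,b,b'$ with receiver payoffs $(0,0)$, $(1,-2)$ and $(-2,1)$. The sender gets $1$ from $a$ in state $1$ and from $b'$ in state $2$, and gets $0$ otherwise. Since $c(a)=0$ and $c(b')\le1$, the pairs $(a,\delta_1)$ and $(b',\delta_2)$ form a plan with payoff $1$. For a device to give exactly $1$, every message that some $\pi$ sends in state $1$ must induce $a$, and every message that some $\pi$ sends in state $2$ must induce $b'$. A message of the first kind then reveals state $1$, where the receiver strictly prefers $b$. Thus the value in \citet{cheng2021} must also be read as a supremum.

\subsection{Reducing the Number of States and Actions}

The \emph{payoff vector} of a plan is $w=\sum_j\ell_j\,u_S(f_j,\cdot)\in\R^\Omega$, so that its payoff is $\min_{p\in D}p\cdot w$. Let $W$ be the set of payoff vectors of plans.

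\begin{lemma}\label{compact}
The set of acceptable pairs is closed, and every $\ell\in\R_+^\Omega$ belongs to an acceptable pair. The set $W$ is nonempty, convex and compact.
\end{lemma}

\begin{proof}
A pair $(f,\ell)$ is acceptable if and only if some $q\in\Delta(\Omega)$ satisfies $u_R(f,q)=U(q)$ and $u_R(f,r\ell)\ge U(q)(r\cdot\ell)$ for all $r\in C$. These conditions are closed in $(f,\ell,q)$, and $q$ ranges over a compact set. So the set of acceptable pairs is closed. For $\ell\neq0$, any $f$ optimal at $P(\{\ell\})$ is acceptable with $\ell$ by Lemma \ref{saddle}. Any such $f$ is also acceptable with $0$.

It follows that
\[
\Gamma=\{(\ell,\ \ell\,u_S(f,\cdot)):(f,\ell)\text{ is acceptable and }\one\cdot\ell=1\}
\]
is compact, as is its convex hull. Acceptability is preserved by scaling $\ell$, so $W=\{w:(\one,w)/|\Omega|\in\co\Gamma\}$. This set is convex and compact. It is nonempty because $\one$ belongs to an acceptable pair.
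\end{proof}

\begin{lemma}\label{small}
Every $w\in W$ is the payoff vector of a plan all of whose pairs are small.
\end{lemma}

\begin{proof}
We split each acceptable pair $(f,\ell)$ with $\ell\ne0$ into small acceptable pairs, preserving the totals of $\ell$ and $\ell\,u_S(f,\cdot)$. By Carath\'eodory's theorem, some finitely supported measure on $\supp f$ gives both players the same payoffs as $f$ in every state. By \eqref{mono} it is acceptable with $\ell$. So assume that $f$ has finite support.

Choose $r_0,\dots,r_d\in C$ that affinely span $C$. We twice use the fact that a vertex of a polytope defined by nonnegativity and $d+2$ linear equations has at most $d+2$ nonzero coordinates.

First consider the polytope
\[
\{g\in\Delta(\supp f): u_R(g,r_i\ell)=u_R(f,r_i\ell)\text{ for }i=0,\dots,d\}.
\]
Each $g$ in it satisfies $u_R(g,r\ell)=u_R(f,r\ell)$ for all $r\in C$, and $c(g)\le c(f)$. Hence $(g,\ell)$ is acceptable. Write $f=\sum_s\lambda_sg_s$ as a convex combination of vertices, and replace $(f,\ell)$ by the pairs $(g_s,\lambda_s\ell)$. Each of them uses at most $d+2$ actions.

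Next take one of these pairs $(g,\ell')$. Put $e=u_R(g,\cdot)-c(g)\one$ and consider the polytope
\[
\{x\in\R_+^\Omega:\one\cdot x=\one\cdot\ell',\ e\cdot(r_ix)=e\cdot(r_i\ell')\text{ for }i=0,\dots,d\}.
\]
Each $x$ in it satisfies $e\cdot(rx)=e\cdot(r\ell')\ge0$ for all $r\in C$, so $(g,x)$ is acceptable. Write $\ell'=\sum_t\mu_tx_t$ as a convex combination of vertices, and replace $(g,\ell')$ by the small pairs $(g,\mu_tx_t)$. Both replacements preserve the required totals.
\end{proof}

\subsection{Games Built from Graphs}

One family of games proves both sharpness and hardness. Let $G$ be a simple graph whose vertex set $X$ is partitioned into nonempty classes $X_1,\dots,X_k$. An independent set is \emph{multicolored} if it has exactly one vertex in each class. Fix $\eps\in(0,1/2)$ and put
\[
\eta=\frac{\eps}{2(|X|+1)},\qquad K=\frac{k}{\eta^2},\qquad\zeta=\frac{\eta}{K}<\eta.
\]
The states are $X\cup\{\omega_*,\omega_0\}$ and the actions are $X\cup\{a_*,a_0\}$. In every state, the sender gets $1$ from $a_*$ and $0$ from any other action. The receiver's only nonzero payoffs are
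\[
u_R(a_*,\omega_*)=-1,\qquad u_R(x,x)=K\ \text{ for }x\in X,\qquad u_R(x',x)=-K\ \text{ for adjacent }x',x\in X.
\]
Let the vector $\rho_i$ equal $1$ at $\omega_*$, $\eta$ on $X_i$, and $\zeta$ at all other states. Let $C=D$ be the convex hull of the $k$ priors $\rho_i/(\one\cdot\rho_i)$.

The vectors $\rho_i$ are linearly independent. Indeed, if $\sum_i\lambda_i\rho_i=0$, the coordinate $\omega_0$ gives $\sum_i\lambda_i=0$, and a coordinate in $X_i$ then gives $\lambda_i(\eta-\zeta)=0$. Thus $d=k-1$.

\begin{lemma}\label{graph}
If $G$ has a multicolored independent set, some plan has payoff at least $1-\eps$. Conversely, if a plan has payoff above $\eps$, then $G$ has a multicolored independent set, and the plan contains a pair with $|\supp f|\ge k+1$ and $|\supp\ell|\ge k+1$.
\end{lemma}

\begin{proof}
Action $a_0$ ensures that $U\ge0$, and every action pays the receiver $0$ at $\delta_{\omega_0}$. Hence $c(f)=0$ for all $f$. So $(f,\ell)$ is acceptable exactly when $u_R(f,\rho_i\ell)\ge0$ for all $i$. Also, every $p\in D$ satisfies
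\begin{equation}\label{mass}
p(\omega_*)\ge\frac{1}{1+(|X|+1)\eta}\ge1-\frac\eps2.
\end{equation}

Let $Z$ be a multicolored independent set. Let $f$ put probability $1-\eta$ on $a_*$ and $\eta/k$ on each vertex of $Z$, and let $\ell$ be the indicator of $Z\cup\{\omega_*\}$. Then $u_R(f,x)=1/\eta$ for $x\in Z$, so $u_R(f,\rho_i\ell)\ge-(1-\eta)+1>0$ for each $i$. Thus $(f,\ell)$ and $(a_0,\one-\ell)$ form a plan. By \eqref{mass}, its payoff is at least $(1-\eta)(1-\eps/2)\ge1-\eps$.

Conversely, let a plan $(f_j,\ell_j)$ with payoff vector $w$ have payoff above $\eps$. Since $0\le w\le\one$, \eqref{mass} gives
\[
\sum_jf_j(a_*)\ell_j(\omega_*)=w(\omega_*)>\frac\eps2\ge\eta|X|=\eta\sum_j\sum_{x\in X}\ell_j(x).
\]
So one of its pairs $(f,\ell)$ satisfies
\begin{equation}\label{good}
f(a_*)\ell(\omega_*)>\eta\sum_{x\in X}\ell(x).
\end{equation}
Let $Z=\{x\in X:\ell(x)u_R(f,x)>0\}$. For $x\in Z$, the probability $f(x)$ strictly exceeds the total probability of the neighbors of $x$. Therefore $Z$ is independent. If $Z$ missed some class $X_i$, acceptability would give
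\[
0\le u_R(f,\rho_i\ell)\le-f(a_*)\ell(\omega_*)+\zeta K\sum_{x\in X}\ell(x).
\]
This contradicts \eqref{good} because $\zeta K=\eta$. So $Z$ meets every class and contains a multicolored independent set. Finally, $\supp f\supseteq Z\cup\{a_*\}$ and $\supp\ell\supseteq Z\cup\{\omega_*\}$, by the definition of $Z$ and \eqref{good}.
\end{proof}

\subsection{Characterizing the Value}

\begin{proof}[Proof of Theorem \ref{main}]
Take an ambiguous device, an optimal response and any $\pi\in\Pi$. By Lemma \ref{saddle}, $(f_m,\pi_m)_m$ is a plan, and its payoff is at least the sender's payoff from the device. Conversely, Proposition \ref{implement}(i) turns any plan into a device and an optimal response, with a loss of at most $\eps(\max u_S-\min u_S)$. By Lemma \ref{compact} and the minimax theorem,
\[
V=\max_{w\in W}\min_{p\in D}p\cdot w=\min_{p\in D}\max_{w\in W}p\cdot w=\min_{p\in D}\hat v_p(\one).
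\]
This proves (i). Part (ii) follows from Lemma \ref{small}. For (iii), apply Lemma \ref{graph} to the graph with $k=d+1$ vertices, no edges and singleton classes.
\end{proof}

\begin{proof}[Proof of Corollary \ref{common}]
Use the coordinates $x=p_0\ell$. A pair $(f,x)$ with $c(f)<\infty$ is then acceptable when $u_R(f,x)\ge c(f)(\one\cdot x)$. It contributes $u_S(f,x)$ to the payoff, and the vectors $x$ in a plan sum to $p_0$.

(i) If $f$ is optimal at a set containing $p$, then $u_R(f,p)\ge c(f)$ by Lemma \ref{saddle}. Conversely, suppose that this inequality holds and that $q$ attains $c(f)$. The same lemma shows that $f$ is optimal at the segment joining $p$ and $q$. This gives the formula for $v$.

Any finitely supported $\tau$ with mean $p_0$ therefore yields a plan with payoff $\mathbb E_\tau[v(p)]$, so $\mathbb E_\tau[v(p)]\le V$. Now take an optimal plan of small pairs $(f_j,x_j)$ with $x_j\ne0$, and let $\tau$ put weight $\one\cdot x_j$ on $p_j=x_j/(\one\cdot x_j)$. Since $u_S(f_j,p_j)\le v(p_j)$, we get $V\le\mathbb E_\tau[v(p)]$. So equality holds throughout, and each $f_j$ attains $v(p_j)$.

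(ii) Fix a block and drop its index. For $t\in[0,1]$, put $f^t=(1-t)f^0+tf^1$ and $x^t=x(f^t)=(1-t)x^0+tx^1$. By construction $e_{f^t}\cdot x^t\ge0$, and $c(f^t)\le c_{\{a,b\}}$ by \eqref{mono}. So $(f^t,x^t)$ is acceptable. Bilinearity gives
\begin{equation}\label{quad}
u_S(f^t,x^t)=(1-t)s^0+ts^1+\kappa\,t(1-t).
\end{equation}

Take a feasible point of the program. In a block with $\kappa>0$ and $\alpha+\beta>0$, use the pair $(f^t,(\alpha+\beta)x^t)$ with $t=\beta/(\alpha+\beta)$. In every other block, use $(f^0,\alpha x^0)$ and $(f^1,\beta x^1)$. By \eqref{quad}, these pairs form a plan whose payoff is the objective. Hence the objective is at most $V$.

Conversely, take an optimal plan of small pairs, and let $(f,x)$ be one of them, with $\supp f=\{a,b\}$. Then $x$ lies in the cone $\{z\ge0:e_f\cdot z\ge0\}$. This cone is generated by the vectors $\delta_\omega$ with $e_f(\omega)\ge0$ and the vectors $-e_f(\omega')\delta_\omega+e_f(\omega)\delta_{\omega'}$ with $e_f(\omega)>0>e_f(\omega')$. After splitting $x$ into generators, we may assume that each pair of the plan has the form $(f^t,\lambda x^t)$ in some block, with $\lambda>0$.

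If a block receives the pairs with parameters $(t_i,\lambda_i)$, set $\alpha=\sum_i\lambda_i(1-t_i)$ and $\beta=\sum_i\lambda_it_i$. Then $\sum_i\lambda_ix^{t_i}=\alpha x^0+\beta x^1$, and Jensen's inequality gives
\[
0\le\sum_i\lambda_it_i(1-t_i)\le\frac{\alpha\beta}{\alpha+\beta}.
\]
By \eqref{quad}, this defines a feasible point with objective at least $V$. The program is concave because $\alpha\beta/(\alpha+\beta)$ is concave on $\R_+^2$.
\end{proof}

\subsection{Computing the Value}

We use three published results.
\begin{enumerate}[(a)]
\item Consider $m\ge1$ weak or strict polynomial inequalities of degree at most two in $n$ real variables, with rational coefficients. Their feasibility can be decided in time $(2m)^{O(n)}$ times a polynomial in the bit length of the coefficients \citep[Theorem 1.1]{renegar1992}.
\item Let a compact convex set be given by a membership oracle, a ball contained in it and a ball containing it. The minimum of a rational linear function on it can be computed within $\eps$ in oracle time polynomial in the dimension and in the bit lengths of the balls, the function and $\eps$ \citep[Section 4.3]{gls1988}.
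\item Deciding whether a graph on $X$ with $k$ classes has a multicolored independent set is NP-hard. Under the Exponential Time Hypothesis, it cannot be done in time $F(k)|X|^{o(k)}$ for any computable $F$ \citep[Chapters 13 and 14]{cygan2015}.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{complexity}]
(i) After a positive affine transformation, assume that $0\le u_S\le1$. Let $p^0,\dots,p^s$ generate $D$. Put $\Theta=\{\theta\in\R_+^s:\sum_i\theta_i\le1\}$ and $p(\theta)=p^0+\sum_i\theta_i(p^i-p^0)$, omitting $\theta$ if $s=0$. Let $Y$ be the set of $(\theta,y)\in\Theta\times[0,3]^\Omega$ such that
\begin{equation}\label{dual}
y\cdot\ell\ge u_S(f,p(\theta)\ell)\qquad\text{for every small acceptable pair }(f,\ell).
\end{equation}
Each constraint is affine in $(\theta,y)$, so $Y$ is compact and convex. It contains $\Theta\times[1,3]^\Omega$. Hence the two balls required in (b) are available, with polynomial bit length.

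We claim that $V=\min_{(\theta,y)\in Y}\one\cdot y$. Summing \eqref{dual} over an optimal plan of small pairs shows that $\one\cdot y\ge V$ on $Y$. For the reverse inequality, choose $p=p(\theta)$ with $\hat v_p(\one)=V$. The function $\hat v_p$ is finite and concave on $\R_+^\Omega$, so it has a supergradient $y$ at the interior point $\one$. By homogeneity, the supergradient inequalities at $0$ and $2\one$ give $\one\cdot y=V$. Therefore $y\cdot\ell\ge\hat v_p(\ell)\ge v_p(\ell)\ge0$ for all $\ell\ge0$. This yields \eqref{dual} and $y\ge0$. Since $\one\cdot y=V\le1$, we have $(\theta,y)\in Y$, which proves the claim.

By (b), it remains to test \eqref{dual} at a rational point. Consider all nonempty $B\subseteq A$ and $E\subseteq\Omega$ with $|B|,|E|\le d+2$ and $c_B<\infty$. For each, ask whether there are $f\in\Delta(B)$ and $\ell\in\Delta(E)$ with
\[
y\cdot\ell<u_S(f,p(\theta)\ell),\qquad u_R(f,r\ell)\ge c_B\,(r\cdot\ell)\ \text{ for every listed prior }r\text{ of }C.
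\]
Any solution is a small acceptable pair, by \eqref{mono}, and violates \eqref{dual}. Conversely, any violating pair gives a solution with $B=\supp f$ and $E=\supp\ell$ after $\ell$ is rescaled.

There are $N^{O(d+1)}$ choices of $(B,E)$, and each $c_B$ is found by linear programming. Each system has $O(N)$ inequalities of degree at most two in at most $2d+4$ variables. By (a), the test takes time $N^{O(d+1)}$ times a polynomial in the bit length of $(\theta,y)$. This proves (i).

(ii) For fixed rational $\eps$, the game of Lemma \ref{graph} is constructed from $G$ in polynomial time and has $d=k-1$. By that lemma and Theorem \ref{main}(i), $V\ge1-\eps$ if $G$ has a multicolored independent set, and $V\le\eps$ otherwise. Both claims now follow from (c).
\end{proof}

\end{document}
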